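\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\wA}{\widehat{A}_N^{(M)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Eigenvalue distribution of the random sinc kernel matrix:\\ a local law and two limit laws}
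\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $N\times N$ matrix with entries $\frac{\sin c(X_i-X_j)}{c(X_i-X_j)}$, where the $X_i$ are independent and uniform on $[-1,1]$. For all $N\ge2$ and $c\ge\pi/2$ we prove a local law: with high probability, the number of eigenvalues in every interval above $(N+2c/\pi)^{-1}$ is given by a deterministic measure, up to a square root error and powers of $\log(N+c)$. When $c$ is comparable to $N$, this resolves intervals of length $\gg N^{-1}\log^6N$ away from zero, and it shows that the eigenvalues do not concentrate at one. We then find the shape of the cluster in the two regimes where it exists. If $N\to\infty$ and $c/N\to\infty$, the cluster has width $N/c$ and follows a symmetric law with a bounded density and tail $2/(\pi^2t)$. If $c\to\infty$ and $N/c\to\infty$, the $2c/\pi$ largest eigenvalues, centred and scaled, follow the limit law of random Toeplitz matrices if and only if $\log N=o(c)$. In that range an inequality of Bonami and Karoui is shown to be asymptotically an equality.
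\end{abstract}

\section{Introduction}

A symmetric function $f$ and i.i.d.\ points $X_1,\dots,X_N$ define a kernel random matrix $A_N(i,j)=f(X_i,X_j)$. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$. This paper deals with band-limited kernels, and mainly with
\begin{equation}\label{sinc}
A_N(i,j)=\frac{\sin c(X_i-X_j)}{c(X_i-X_j)},\qquad X_i \text{ uniform on }[-1,1].
\end{equation}
In statistics, \eqref{sinc} is the Gram matrix of band-limited regression. In telecommunications it describes line-of-sight MIMO channels \cite{DLP,BK}, and its three dimensional analogue governs waves in random media \cite{SG}. The natural parameters are the time--bandwidth product and the number of points per Nyquist interval,
$$d=\frac{2c}{\pi},\qquad \rho=\frac Nd .$$
Earlier work on the spectrum of $A_N$ falls into three groups.

\medskip
The first group compares $A_N$ with an integral operator, see \cite{KG} and the recent papers \cite{SW,ACFV}. Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of the operator $\qq_c$ with kernel $\frac{\sin c(x-y)}{\pi(x-y)}$ on $L^2(-1,1)$, and put $\lambda_j=0$ for $j>N$. In our normalization, Bonami and Karoui \cite[Theorem 1]{BK} proved that
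\begin{equation}\label{BK}
\E\sum_{j\ge1}(\lambda_j-\rho\mu_j)^2\le N .
\end{equation}
Hence $A_N/\rho$ has about $d$ eigenvalues near one when $d$ and $\rho$ are large. The bound does not show how these eigenvalues are spread, and it does not determine the distribution when $\rho$ is bounded. Whether it is sharp is left open in \cite{BK}.

\medskip
The second group computes limiting spectral measures at a fixed density of points. This is done in \cite{Bo} for a class of Euclidean matrices. The closest results concern random Vandermonde matrices, which are the periodic version of \eqref{sinc}. The limits of their moments are found in \cite{NCV,RD}, and they determine a measure $\nu_\rho$ \cite{TW}. These results are global: the ratio $\rho$ and the interval in which eigenvalues are counted stay fixed.

\medskip
The third group starts from the factorization $A_N\approx HT_MH^T$ of \cite{SG}. Jebalia and Souabni \cite[Theorem 2.7]{JS} bound $|\lambda_j|$ from above in terms of the eigenvalues of this random estimator, with high probability, for band-limited $f$ and $M>ec/2$. For \eqref{sinc} with large $c$ they argue, partly on numerical grounds, that the eigenvalues gather around zero and one. They leave open the explanation of the shape of the cluster at one.

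\medskip
We first make the bound of \cite{JS} two-sided and deterministic for bounded kernels, and extend it to $M>c$ (Proposition~\ref{estimator}). This needs only classical approximation theory. The main results concern \eqref{sinc}. They replace the random estimator by a deterministic one, and the two-cluster description by exact laws.
\begin{enumerate}
\item \emph{Local law} (Theorem~\ref{local}). Let $N\ge2$, $d\ge1$, $P\ge N+d$ and $L=\log P$. With probability at least $1-1/P$, for all $1/P\le a<b\le\infty$,
$$\#\{j:a<\lambda_j\le b\}=d\,\nu_\rho((a,b])+O\Big(L^3\sqrt{\min\{N,\,d,\,(d+\sqrt{Nd})\log(b/a)\}}+L^4\Big).$$
The constant is absolute, so $\rho$ may tend to zero or to infinity. When $c\asymp N$ it follows that the eigenvalues concentrate at no positive value. The two-cluster description therefore fails in that regime.
\item \emph{Small $c/N$} (Theorem~\ref{dense}). Let $d\to\infty$ and $\rho\to\infty$. The empirical law of $(\lambda_j-\rho)/\sqrt\rho$, $j\le d$, converges to the Toeplitz law of \cite{BDJ,HM} if and only if $\log N=o(c)$. In that case the two sides of \eqref{BK} are asymptotically equal.
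\item \emph{Large $c/N$} (Theorem~\ref{sparse}). Let $N\to\infty$ and $\rho\to0$, at any relative speed. The empirical law of $(\lambda_j-1)/\rho$ converges to a symmetric law with density at most one and tail asymptotic to $2/(\pi^2t)$. Up to a scale factor, the same law appears for every real even convolution kernel whose Fourier transform is absolutely continuous on the band and zero outside it.
\end{enumerate}
To our knowledge these three statements are new.

The matrix \eqref{sinc} depends on only $N$ random variables, and we have no self-consistent equation for its resolvent. Instead we use that the eigenvalue count is almost additive when the interval is cut in two. Almost additivity is the usual route to the density of states of a random operator \cite{PF}. Here its error is only polylogarithmic, thanks to the expansions of the fast multipole method \cite{GR}. The main difficulty is to bound the mean number of eigenvalues in a very short interval, that is, to prove a Wegner estimate \cite{We}. The matrix is not monotone in the points, so spectral averaging does not apply. We obtain the estimate by dilating the points and the band together, and by giving each dyadic subinterval its own slightly random bandwidth. Dilations of the random variables have been used for Wegner estimates in other models \cite{Kl}.

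\section{General Approach}

Throughout, $C$ denotes a positive constant that may change from line to line. It is absolute unless we say otherwise.

\subsection{Approximation by the estimator for band-limited kernels}

Let $\bb_c$ be the space of functions in $L^2(\R)$ whose angular frequencies lie in $[-c,c]$.

\begin{definition}[\cite{JS}]
Let $(\phi_k)_{k\ge0}$ be the orthonormal Legendre polynomials on $[-1,1]$. For $0\le k,l<M$ put $H(i,k)=\phi_k(X_i)$ and $T_M(k,l)=\iint_{[-1,1]^2} f(x,y)\phi_k(x)\phi_l(y)\dif x\dif y$. The estimator is $\wA=HT_MH^T$.
\end{definition}

\begin{proposition}\label{estimator}
Let $f:\R^2\to\R$ be symmetric, continuous and bounded, with $f(\cdot,y)\in\bb_c$ for all $y$. Let $M>c$ and define $s>0$ by $\cosh s=M/c$. For any points $X_1,\dots,X_N$ in $[-1,1]$,
$$\Big(\sum_{j=1}^N\big|\lambda_j(A_N)-\lambda_j(\wA)\big|^2\Big)^{1/2}\le \frac{2N(M+1)^2}{1-e^{-s}}\,e^{-M(s-\tanh s)}\,\|f\|_{L^\infty(\R^2)} .$$
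\end{proposition}

Since $e^{-(s-\tanh s)}=\frac cM\frac{e^{\tanh s}}{1+\tanh s}<\min\{1,\frac{ec}{2M}\}$, the exponential factor is smaller than the factor $(ec/2M)^M$ of \cite{JS}.

\begin{proof}
The function $f(\cdot,y)$ is entire and $|f(z,y)|\le\|f\|_\infty e^{c|\operatorname{Im}z|}$. On the Bernstein ellipse of parameter $e^s$ we have $c|\operatorname{Im}z|\le c\sinh s=M\tanh s$. By \cite[Theorem 8.2]{Tr}, some polynomial of degree less than $M$ approximates $f(\cdot,y)$ uniformly on $[-1,1]$ within
$$\varepsilon=2\|f\|_\infty e^{-M(s-\tanh s)}/(1-e^{-s}).$$
Since $\sum_{k<M}\phi_k^2\le M^2/2$, the Legendre projection $\Pi$ has norm at most $M$ on $L^\infty(-1,1)$. Let $\Pi_x$ and $\Pi_y$ denote its action in each variable. Then $|f-\Pi_xf|$ and $|f-\Pi_yf|$ are at most $(M+1)\varepsilon$, so $|f-\Pi_x\Pi_yf|\le(M+1)^2\varepsilon$. The entries of $\wA$ are $(\Pi_x\Pi_yf)(X_i,X_j)$, and the Hoffman--Wielandt inequality ends the proof.
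\end{proof}

\subsection{Concentration of almost additive eigenvalue counts}

For a Hermitian matrix $B$, let $n(B,t)$ be the number of its eigenvalues larger than $t$. We call $\varphi:\R\to[0,1]$ a \emph{test function} if it is nondecreasing and Lipschitz. Two standard facts will be used repeatedly. If $B-B'=B_1+B_2$, with all four matrices Hermitian of order $k$, then interlacing and the Hoffman--Wielandt inequality give
\begin{equation}\label{pert}
|\tr\varphi(B)-\tr\varphi(B')|\le\rank B_1+\Lip(\varphi)\sqrt k\,\|B_2\|_{HS}.
\end{equation}
If $B'$ is obtained from $B$ by deleting $k$ rows and the corresponding columns, then
\begin{equation}\label{minor}
0\le\tr\varphi(B)-\tr\varphi(B')\le k .
\end{equation}

\noindent\textbf{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. If the $Z_i$ are independent and centred, $|Z_i|\le b$ and $\sum\E Z_i^2\le V$, then $\PP(|\sum Z_i|>\sqrt{2Vu}+bu)\le2e^{-u}$ for all $u>0$.

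\medskip
Bisect an interval $I_0$ repeatedly, so as to obtain $k$ generations of intervals, the first being $\{I_0\}$. Attach to each interval $I$ a random variable $Y_I\ge0$. Put $\Delta_I=Y_I-Y_{I'}-Y_{I''}$, where $I'$ and $I''$ are the halves of $I$. In the last generation put $\Delta_I=Y_I$.

\begin{lemma}\label{tree}
Suppose that within each generation the $\Delta_I$ are independent and $\sum_I\E Y_I\le w$. Let $R>0$ be such that $\sum_{\text{all }I}\E\big[|\Delta_I|\mathbf 1_{|\Delta_I|>R}\big]\le1$. Then for $u>0$,
$$\PP\Big(|Y_{I_0}-\E Y_{I_0}|>1+2k\big(\sqrt{Rwu}+Ru\big)\ \text{ and }\ \max_I|\Delta_I|\le R\Big)\le2ke^{-u}.$$
\end{lemma}

\begin{proof}
We have $Y_{I_0}=\sum_{\text{all }I}\Delta_I$. Put $\widetilde\Delta_I=\Delta_I\mathbf 1_{|\Delta_I|\le R}$. The sum of all the $\widetilde\Delta_I$ equals $Y_{I_0}$ when $\max|\Delta_I|\le R$, and its mean is within $1$ of $\E Y_{I_0}$. Since the $Y_I$ are nonnegative, in each generation
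$$\sum_I\E\widetilde\Delta_I^2\le R\sum_I\E|\Delta_I|\le2Rw .$$
Apply Bernstein's inequality to each generation, with $b=2R$ and $V=2Rw$.
\end{proof}

\section{The sinc kernel case}

From now on $A_N$ is the matrix \eqref{sinc}, and $\nn(a,b)=\#\{j:a<\lambda_j\le b\}$. For $W\ge0$ and a finite set $\xx\subset\R$, put
$$K_W(u)=\frac{\sin\pi Wu}{\pi u}=\int_{-W/2}^{W/2}e^{2\pi i\xi u}\dif\xi,\qquad A_W(\xx)=\big(K_W(x-y)\big)_{x,y\in\xx}.$$
The points $x_i=d(X_i+1)/2$ are uniform on $[0,d)$, and the matrix \eqref{sinc} equals $A_1(\{x_1,\dots,x_N\})$. We write $\pp_\rho$ for a Poisson process of intensity $\rho$ on $\R$.

\subsection{General properties of the measure $\nu_\rho$}

For a partition $\alpha$ of $\{1,\dots,q\}$ into $|\alpha|$ blocks, let
$$\kappa_\alpha=\lim_{m\to\infty}m^{|\alpha|-q-1}\,\#\Big\{k\in\{0,\dots,m-1\}^q:\ \sum_{i\in S}(k_{i+1}-k_i)=0\text{ for all }S\in\alpha\Big\},$$
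where $k_{q+1}=k_1$. This limit exists and lies in $(0,1]$ \cite[Proposition 1]{RD}.

Let $\gamma_T$ be the limiting spectral law of random symmetric Toeplitz matrices. It is determined by its moments, and its $q$-th moment is the sum of $\kappa_\alpha$ over the pair partitions \cite{BDJ}. In particular its variance is one. It has a density \cite{SV}. The relation between the $\kappa_\alpha$ and Toeplitz matrices is also discussed in \cite{RD2}.

\begin{proposition}\label{nu}
For $\rho>0$ there is a unique probability measure $\nu_\rho$ on $[0,\infty)$ whose $q$-th moment is $\sum_\alpha\kappa_\alpha\rho^{|\alpha|}$ for every $q\ge1$. It has the following properties.
\begin{enumerate}
\item For every test function with $\varphi(0)=0$,
$$\lim_{\ell\to\infty}\ell^{-1}\,\E\tr\varphi\big(A_1(\pp_\rho\cap[0,\ell))\big)=\int\varphi\dif\nu_\rho .$$
\item For $0<a<b$, we have $\nu_\rho((a,b])\le(1+\rho)\log(b/a)$.
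\item As $\rho\to\infty$, the image of $\nu_\rho$ under $t\mapsto(t-\rho)/\sqrt\rho$ converges weakly to $\gamma_T$.
\end{enumerate}
\end{proposition}

\begin{proof}
The existence of $\nu_\rho$ is known \cite{RD,TW}, but we need its Poisson version. Let $V_m$ have entries $e^{2\pi ikx/m}$, with rows $x\in\pp_\rho\cap[0,m)$ and columns $0\le k<m$. Put $G_m=V_m^*V_m/m$. The joint cumulant of $p$ entries $G_m(k_i,l_i)$ is $\rho m^{1-p}$ if $\sum_i(l_i-k_i)=0$, and zero otherwise. Therefore $m^{-1}\E\tr G_m^q\to\sum_\alpha\kappa_\alpha\rho^{|\alpha|}$. These limits are at most the moments of a Poisson law, so they determine a measure $\nu_\rho$. The mean spectral measure of $G_m$ converges weakly to it.

1. Up to conjugation by a diagonal unitary matrix, $V_mV_m^*/m$ has entries $D_m(x-y)$, where $D_m(u)=\sin(\pi u)/(m\sin(\pi u/m))$. Treating $|u|\le m/2$ and $|u|>m/2$ separately, we find
$$|D_m(u)-K_1(u)|\le C/(1+m-|u|),\qquad |u|<m.$$
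The expected squared Hilbert--Schmidt distance from this matrix to $A_1(\pp_\rho\cap[0,m))$ is thus
$$\rho^2\int_{-m}^m(m-|u|)(D_m-K_1)^2(u)\dif u\le C\rho^2\log m .$$
By \eqref{pert}, the expected traces of $\varphi$ differ by $o(m)$. The matrices $V_mV_m^*/m$ and $G_m$ have the same nonzero eigenvalues, which proves the claim for integer $\ell$. The general case follows from \eqref{minor}.

2. Let $s>1$ and $m'=\lfloor sm\rfloor$. Keep the first $m$ columns of $V_{m'}$, and keep each row independently with probability $m/m'$. The result has the law of $V_m$. Deleting a row or a column lowers the number of singular values above a positive level by at most one. Hence, for $t>0$,
$$\E\, n(G_{m'},t)\le\E\, n(G_m,tm'/m)+(1+\rho)(m'-m).$$
Divide by $m$ and let $m\to\infty$. We obtain
$$s\,\nu_\rho((t,\infty))\le\nu_\rho((st,\infty))+(1+\rho)(s-1)$$
when $t$ and $st$ are not atoms, and then for all $t>0$ by right continuity. So $\nu_\rho((t,st])\le(1+\rho)(s-1)$. Divide $(a,b]$ into $k$ intervals of ratio $s=(b/a)^{1/k}$ and let $k\to\infty$.

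3. Since $\E G_m=\rho I$, the same cumulant expansion shows that $\int(t-\rho)^q\dif\nu_\rho$ is the sum of $\kappa_\alpha\rho^{|\alpha|}$ over the partitions without singletons. After division by $\rho^{q/2}$, only the pair partitions remain in the limit.
\end{proof}

\subsection{Almost additivity and a Wegner estimate}

Fix $P\ge3$ and put $L=\log P$. For $t\ge1/(2P)$, let $\varphi_t(\lambda)=0$ if $\lambda\le t$, and $\varphi_t(\lambda)=\min\{1,P\log(\lambda/t)\}$ if $\lambda>t$. This is a test function with $\Lip(\varphi_t)\le2P^2$, and
\begin{equation}\label{sandwich}
\mathbf 1_{[te^{1/P},\infty)}\le\varphi_t\le\mathbf 1_{(t,\infty)}.
\end{equation}
We work with the smoothed count $F_t(\xx,W)=\tr\varphi_t(A_W(\xx))$. The first lemma is deterministic.

\begin{lemma}\label{lowrank}
Let $\xx$ be a finite subset of an interval of length $\ell$, and put $\Lambda=\log(P+|\xx|)$. Let $t\ge1/(2P)$ and $W,W'\in[0,8]$. Then
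\begin{equation}\label{band}
|F_t(\xx,W)-F_t(\xx,W')|\le C(\ell|W-W'|+\Lambda),\qquad F_t(\xx,W)\le C(\ell+\Lambda).
\end{equation}
If $\xx'=\xx\cap(-\infty,z)$ and $\xx''=\xx\setminus\xx'$, then
\begin{equation}\label{cut}
|F_t(\xx,W)-F_t(\xx',W)-F_t(\xx'',W)|\le C\Lambda\log(2+\ell/L).
\end{equation}
\end{lemma}

\begin{proof}
Let $r\ge10\Lambda$ be an integer. If the entries of $B_2$ in \eqref{pert} have modulus at most $8\cdot2^{-r}$, the last term of \eqref{pert} is at most $16P^2|\xx|^{3/2}2^{-r}\le16$. So it suffices to find approximations of low rank with this entrywise accuracy.

We have $|K_W^{(r)}|\le W(\pi W)^r$ and $r!\ge(r/e)^r$. Hence a Taylor polynomial of $K_W$ of degree $r-1$ has error at most $W2^{-r}$ within distance $h$ of its centre, provided $r\ge2e\pi Wh$.

For \eqref{band}, assume $\delta=(W-W')/2\ge0$ and write
$$K_W(u)-K_{W'}(u)=2\cos\big(\pi(W+W')u/2\big)\,K_\delta(u).$$
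Replace $K_\delta$ by its Taylor polynomial at $0$, with $r=\lceil2e\pi\delta\ell+10\Lambda\rceil$. Evaluated at $u=x-y$, the result is a symmetric matrix of rank at most $2r$. This proves the first bound. The second is the case $W'=0$.

For \eqref{cut}, we may assume that $\xx'$ and $\xx''$ are nonempty. Take $r=\lceil16e\pi\Lambda\rceil$. We approximate the block $K_W(y-x)$, $x\in\xx'$, $y\in\xx''$, by groups of rows. On the rows with $z-x\le L$, Taylor expansion in $x$ at $z$ gives rank at most $r$. The other rows form groups $h<z-x\le2h$, with $h=L,2L,4L,\dots$ and $h<\ell$. In such a group put $x_0=z-3h/2$. Then
$$K_W(y-x)=\frac{\sin\pi W(y-x)}{\pi}\sum_{j\ge0}\frac{(x-x_0)^j}{(y-x_0)^{j+1}},\qquad \Big|\frac{x-x_0}{y-x_0}\Big|\le\frac13 .$$
Keeping $r$ terms gives rank at most $2r$ and error at most $3^{-r}/(y-x)\le3^{-r}$. There are at most $C\log(2+\ell/L)$ groups. Using the transposed approximation for the other off-diagonal block, we obtain \eqref{cut}.
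\end{proof}

\begin{lemma}\label{meanvar}
Let $1\le\ell\le P$, $\rho\le3P$, $t\ge1/(2P)$, $W\in[0,8]$ and $\xx=\pp_\rho\cap[0,\ell)$. Then
$$\Big|\E F_t(\xx,1)-\ell\int\varphi_t\dif\nu_\rho\Big|\le CL\log(2+\ell/L),\qquad \Var F_t(\xx,W)\le CL(\ell+L).$$
\end{lemma}

\begin{proof}
On an interval of any length $\ell'$, Jensen's inequality gives $\E\Lambda^2\le\log^2(P+\rho\ell')$. Let $m(\ell')=\E F_t(\pp_\rho\cap[0,\ell'),1)$. By \eqref{cut} and translation invariance,
$$|m(2^{k+1}\ell)-2m(2^k\ell)|\le C(k+1)^2L\log(2+\ell/L),\qquad k\ge0 .$$
Divide by $2^{k+1}$ and sum over $k$. By Proposition~\ref{nu}, $2^{-k}m(2^k\ell)\to\ell\int\varphi_t\dif\nu_\rho$, and the first bound follows.

For $\ell'\le P$, let $s(\ell')$ be the standard deviation of $F_t(\pp_\rho\cap[0,\ell'),W)$. If $\ell'\le L$, then $s(\ell')\le CL$ by \eqref{band}. The two halves of an interval are independent, so \eqref{cut} gives
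$$\frac{s(\ell')}{\sqrt{\ell'}}\le\frac{s(\ell'/2)}{\sqrt{\ell'/2}}+\frac{CL\log(2+\ell'/L)}{\sqrt{\ell'}} .$$
For $\ell>L$, iterate until the length lies in $(L/2,L]$. This yields
$$s(\ell)/\sqrt\ell\le C\sqrt L\sum_{j\ge0}(j+1)2^{-j/2}\le C\sqrt L.\qedhere$$
\end{proof}

The next proposition is the key step. Its right side has no additive error term. It therefore remains useful when $(a,b]$ is much shorter than the spacing of the eigenvalues.

\begin{proposition}\label{wegner}
Let $1\le\ell\le P$, $\rho\le P$ and $\xx=\pp_\rho\cap[0,\ell)$. Let $U$ be uniform on $[0,1]$ and independent of $\xx$. For $1/(2P)\le a<b<\infty$,
$$\E\big[F_a(\xx,e^{U/\ell})-F_b(\xx,e^{U/\ell})\big]\le CL\,\ell\,(1+\sqrt\rho)\log(b/a).$$
\end{proposition}

\begin{proof}
Both sides are additive in the interval $(a,b]$. So we may assume $b=sa$, with $s=e^h$ and $0<h\le1$. Put $\Phi(\rho,W,t)=\E F_t(\pp_\rho\cap[0,\ell),W)$, and let $1\le W\le e$.

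\emph{Dilation.} We have $A_{sW}(\xx/s)=sA_W(\xx)$, and hence $F_a(\xx,W)=F_b(\xx/s,sW)$. The set $\xx/s$ is a Poisson process of intensity $s\rho$ on $[0,\ell/s)$. By \eqref{minor}, adding points in $[\ell/s,\ell)$ cannot decrease $F_b$. Therefore
\begin{equation}\label{w1}
\Phi(\rho,W,a)\le\Phi(s\rho,sW,b).
\end{equation}

\emph{Restoring the intensity.} Let $\rho'\in[\rho,s\rho]$ and $\xx'=\pp_{\rho'}\cap[0,\ell)$. Given $|\xx'|$, the law of $\xx'$ does not depend on $\rho'$. Differentiating the Poisson weights and using Lemma~\ref{meanvar}, we get
$$\rho'\,\partial_{\rho'}\Phi(\rho',sW,b)=\Cov\big(F_b(\xx',sW),|\xx'|\big)\le\sqrt{CL(\ell+L)\,\rho'\ell}\le CL\ell\sqrt\rho .$$
Integration in $\log\rho'$ gives
\begin{equation}\label{w2}
\Phi(s\rho,sW,b)\le\Phi(\rho,sW,b)+CL\ell\sqrt\rho\,h .
\end{equation}

\emph{Restoring the bandwidth.} Put $g(w)=\Phi(\rho,e^w,b)$ for $0\le w\le2$. Take $W=e^w$ in \eqref{w1} and \eqref{w2}, and average over $w\in[0,1/\ell]$. The expectation in the statement is then at most $CL\ell\sqrt\rho\,h$ plus
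$$\ell\int_0^{1/\ell}\big(g(w+h)-g(w)\big)\dif w=\ell\int_0^h\big(g(w+1/\ell)-g(w)\big)\dif w .$$
In the last integral the two bandwidths differ by at most $e^2/\ell$. By \eqref{band} the integrand is at most $CL$, so this term is at most $CL\ell h$.
\end{proof}

\subsection{Eigenvalue distribution of $A_N$ for an arbitrary ratio $c/N$}

For $0<a<b\le\infty$, put
$$v(a,b)=\min\big\{N,\ d,\ (d+\sqrt{Nd})\log(b/a)\big\}.$$

\begin{theorem}\label{local}
There is an absolute constant $C$ with the following property. Let $N\ge2$, $c\ge\pi/2$, $P\ge N+d$ and $L=\log P$. With probability at least $1-1/P$,
\begin{equation}\label{law}
\big|\nn(a,b)-d\,\nu_\rho((a,b])\big|\le C\big(L^3\sqrt{v(a,b)}+L^4\big)\qquad\text{for all }\ 1/P\le a<b\le\infty .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: one smoothed interval.} Fix $1/(2P)\le a<b<\infty$. Bisect $I_0=[0,d)$ until the lengths lie in $[1,2)$. There are $k\le\min\{CL,P\}$ generations and at most $2d$ intervals. Let the $U_I$ be uniform on $[0,1]$, independent of each other and of $\pp_\rho$. Put
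$$W_I=e^{U_I/|I|},\qquad Y_I=F_a(\pp_\rho\cap I,W_I)-F_b(\pp_\rho\cap I,W_I)\ge0 .$$
We check the hypotheses of Lemma~\ref{tree}.

The variable $\Delta_I$ depends only on $\pp_\rho\cap I$ and on $U_I,U_{I'},U_{I''}$. This gives independence within each generation. The bound $Y_I\le|\pp_\rho\cap I|$, the second bound in \eqref{band}, and Proposition~\ref{wegner} give respectively
$$\E Y_I\le\rho|I|,\qquad \E Y_I\le CL|I|,\qquad \E Y_I\le CL|I|(1+\sqrt\rho)\log(b/a).$$
So we may take $w=CL\,v(a,b)$.

Next, $|W_I-1|\le2/|I|$. By \eqref{band}, replacing $W_I$ by $1$ changes $Y_I$ by at most $C\log(P+|\pp_\rho\cap I|)$. Combine this with \eqref{cut}, or with the second bound in \eqref{band} in the last generation. We find that $|\Delta_I|\le R:=CL^2$ whenever $|\pp_\rho\cap I|\le P^4$. In all cases $|\Delta_I|\le|\pp_\rho\cap I|$. Hence
$$\sum_I\E\big[|\Delta_I|\mathbf 1_{|\Delta_I|>R}\big]\le P^{-4}\sum_I\E|\pp_\rho\cap I|^2\le2d\,P^{-4}(N^2+N)\le1 .$$

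Let $\Omega$ be the event $|\pp_\rho\cap I_0|=N$. It has probability at least $1/(3\sqrt N)$, and on it $\max_I|\Delta_I|\le R$. Given $\Omega$, the set $\pp_\rho\cap I_0$ has the law of $\{x_1,\dots,x_N\}$. Apply Lemma~\ref{tree} with $u=20L$ and condition on $\Omega$. Replacing $W_{I_0}$ by $1$ costs at most $CL$, both on $\Omega$ and in expectation. Lemma~\ref{meanvar} then gives the expectation within $CL^2$. We conclude that
\begin{equation}\label{smooth}
\Big|\tr(\varphi_a-\varphi_b)(A_N)-d\int(\varphi_a-\varphi_b)\dif\nu_\rho\Big|\le C\big(L^3\sqrt{v(a,b)}+L^4\big)
\end{equation}
outside an event of probability at most $6k\sqrt N P^{-20}\le P^{-16}$.

\emph{Step 2: all intervals.} Put $t_j=P^{-1}e^{j/P}$ for $-1\le j\le\lceil2PL\rceil+2$. There are at most $P^3$ such points. With probability at least $1-1/P$, \eqref{smooth} holds for all pairs of them. We work on this event.

Let $1/P\le t\le P$, and choose $j$ with $t_j\le t<t_{j+1}$. By \eqref{sandwich},
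$$\varphi_{t_{j+1}}\le\mathbf 1_{(t,\infty)}\le\varphi_{t_{j-1}} .$$
By Proposition~\ref{nu}, $d\int(\varphi_{t_{j-1}}-\varphi_{t_{j+1}})\dif\nu_\rho\le3(N+d)/P\le3$. Also $v(t_{j-1},t_{j+1})\le4$, so \eqref{smooth} gives $\tr(\varphi_{t_{j-1}}-\varphi_{t_{j+1}})(A_N)\le CL^4$. Thus we may replace $\mathbf 1_{(t,\infty)}$ by $\varphi_{t_{j+1}}$ at a cost $CL^4$, both in the trace and in the integral. Doing so for $t=a$ and $t=b$ increases $v(a,b)$ by at most $2$. This proves \eqref{law} for $b\le P$.

Finally, $A_N$ has no eigenvalue above $P$, and $d\,\nu_\rho((P,\infty))\le d\rho/P\le1$ by Markov's inequality. This settles the case $b>P$.
\end{proof}

Define deterministic locations by $\tau_j=\inf\{t\ge0:d\,\nu_\rho((t,\infty))\le j\}$ for $j\ge1$, and $\tau_j=\infty$ for $j\le0$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item In the setting of Theorem~\ref{local}, let $r=1+\lceil C(L^3\sqrt{\min\{N,d\}}+L^4)\rceil$. With probability at least $1-1/P$,
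$$\tau_{j+r}-1/P\le\lambda_j\le\tau_{j-r}+1/P\qquad\text{for all }1\le j\le N .$$
\item Let $N\to\infty$ with $\rho$ in a compact subset of $(0,\infty)$, and fix $\varepsilon>0$. If $Nh_N/\log^6N\to\infty$, then in probability
$$\sup_{t\ge\varepsilon}\frac{|\nn(t,t+h_N)-d\,\nu_\rho((t,t+h_N])|}{Nh_N}\to0 .$$
For every sequence $h_N\to0$, we have $\sup_{t\ge\varepsilon}\nn(t,t+h_N)/N\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
1. For $j>r$ and $t=\tau_{j-r}+1/P$, \eqref{law} gives $\nn(t,\infty)\le j-1$, so $\lambda_j\le t$. For $t=\lambda_j+1/P$ it gives $d\,\nu_\rho((t,\infty))\le j+r$, so $\tau_{j+r}\le t$.

2. Take $P=N+d$. Uniformly in $t\ge\varepsilon$, both $v(t,t+h_N)$ and $d\,\nu_\rho((t,t+h_N])$ are $O(Nh_N)$, the latter by Proposition~\ref{nu}. Both claims now follow from \eqref{law}.
\end{proof}

\begin{remark}
For bounded $\rho$ and $1/\rho$, the error $\sqrt N$ for half-lines is optimal up to logarithms. Indeed, with constants depending on these bounds, the variance formula for $U$-statistics gives, for large $N$,
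$$\Var(\tr A_N^2)\ge2N(N-1)\Var\big(K_1(x_1-x_2)^2\big)\ge N/C .$$
Outside an event of probability $N^{-10}$, each unit interval contains at most $C\log N$ points, and Gershgorin's theorem gives $\lambda_1\le C\log^2N$. Now apply Minkowski's inequality to $\tr A_N^2=\int_0^N2t\,\nn(t,\infty)\dif t$. It shows that $\nn(t,\infty)$ has standard deviation at least $\sqrt N/(C\log^4N)$ for some $t\ge1/N$.
\end{remark}

\subsection{Eigenvalue distribution of $A_N$ in the case where $c/N\to0$}

We need two bounds on the eigenvalues of $\qq_c$. The first is due to Kulikov \cite[Theorem 1.4]{Ku}: for each $\varepsilon>0$ there is $\theta<1$ such that, for large $d$,
\begin{equation}\label{kulikov}
1-\mu_j\le\theta^{d}\qquad\text{for all }j\le(1-\varepsilon)d .
\end{equation}
The second is a crude bound in the other direction, which we prove for completeness.

\begin{lemma}\label{prolate}
For $1\le j\le d$, we have $1-\mu_j\ge C^{-(d-j+2)}$.
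\end{lemma}

\begin{proof}
The $\mu_j$ are the eigenvalues of the quadratic form $\int_0^d|g|^2$ on $\bb_\pi$. Put $\delta=1-\mu_j$. In the span of the first $j$ eigenfunctions, choose $g$ with $\|g\|_2=1$ that vanishes at $0,1,\dots,j-2$. Then $\int_{\R\setminus[0,d]}|g|^2\le\delta$ and $\|g'\|_2\le\pi$. Hence
$$\sum_{n\in\mathbb Z\setminus[0,d]}|g(n)|^2\le\int_{\R\setminus[0,d]}\big(|g|^2+2|gg'|\big)\le8\sqrt\delta .$$
Let $S=\{j-1,\dots,\lfloor d\rfloor\}$, $k=|S|\le d-j+2$, and $h=\sum_{n\in S}g(n)K_1(\cdot-n)$. By the sampling theorem, $\|g-h\|_2\le3\delta^{1/4}$. Thus $\|h\|_{L^2(d,\infty)}\le4\delta^{1/4}$. So for some $u\in[\frac14,\frac34]$ we have $|h(z_i)|\le6\delta^{1/4}$ at all the points $z_i=\lfloor d\rfloor+i+u$, $1\le i\le k$.

Write $h(x)=p(x)\sin(\pi x)/\prod_{n\in S}(x-n)$, where $p$ is a polynomial of degree less than $k$. The set $S\cup\{z_i\}$ has diameter at most $2k$, so $|p(z_i)|\le9(2k)^k\delta^{1/4}$. Among $k$ points with unit spacing, the product of the distances from one point to the others is at least $(k-1)!/2^{k-1}\ge(k/C)^k$. Lagrange interpolation at the $z_i$ therefore gives $|p(n)|\le(Ck)^k\delta^{1/4}$ for $n\in S$. The same product bound then gives $|h(n)|\le C^k\delta^{1/4}$ for $n\in S$. Finally, $1\le\|g-h\|_2+\|h\|_2\le C^k\delta^{1/4}$.
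\end{proof}

\begin{theorem}\label{dense}
Let $c\to\infty$ and $N/c\to\infty$, and put $s_j=(\lambda_j-\rho)/\sqrt\rho$. Then
$$\frac1{\lfloor d\rfloor}\sum_{j\le d}\delta_{s_j}\longrightarrow\gamma_T\quad\text{weakly in probability}$$
if and only if $\log N=o(c)$. When this condition holds, we also have
\begin{equation}\label{sharpBK}
\frac1N\,\E\sum_{j\ge1}(\lambda_j-\rho\mu_j)^2\longrightarrow1 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\log N=o(c)$. Take $P=N+d$, so that $L=o(d)$. Fix $s\in\R$, and put
$$t=\rho+s\sqrt\rho,\qquad \rho_\pm=\rho\pm d^{-1/4}\sqrt\rho .$$
Let $N_\pm$ be Poisson variables with means $\rho_\pm d=N\pm d^{1/4}\sqrt N$, independent of the infinite i.i.d.\ sequence $(x_i)$. Then $\xx_\pm=\{x_1,\dots,x_{N_\pm}\}$ is a Poisson process of intensity $\rho_\pm$ on $[0,d)$. With probability tending to one, $N_-\le N\le N_+$. On this event, \eqref{minor} and \eqref{sandwich} give
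$$F_t(\xx_-,1)\le\nn(t,\infty)\le F_{te^{-1/P}}(\xx_+,1).$$
The bias and the standard deviation in Lemma~\ref{meanvar} are $o(d)$. Both test functions pass from $0$ to $1$ within distance $O(1)$ of $t=\rho_\pm+(s+o(1))\sqrt{\rho_\pm}$. Since $\gamma_T$ has no atoms, Proposition~\ref{nu} shows that $\nn(t,\infty)/d\to\gamma_T((s,\infty))$ in probability. The number of $j\le d$ with $s_j>s$ is $\min\{\lfloor d\rfloor,\nn(t,\infty)\}$, so the weak convergence follows.

The upper bound in \eqref{sharpBK} is \eqref{BK}. For the lower bound, fix $\varepsilon,B>0$ and write
$$\frac1N\sum_j(\lambda_j-\rho\mu_j)^2\ge\frac1d\sum_{j\le(1-\varepsilon)d}\min\Big\{\big(s_j+\sqrt\rho\,(1-\mu_j)\big)^2,B\Big\}.$$
By \eqref{kulikov}, $\sqrt\rho\,(1-\mu_j)\to0$ uniformly in this range of $j$. The lower limit of the expectation is thus at least $\int\min\{s^2,B\}\dif\gamma_T-\varepsilon B$. Let $\varepsilon\to0$, and then $B\to\infty$.

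Conversely, suppose that $\log N\ge\kappa d$ along a subsequence, for some $\kappa>0$. By Lemma~\ref{prolate} there is $\varepsilon>0$ such that, for large $d$,
$$1-\mu_j\ge e^{-\kappa d/4}\ge N^{-1/4}\qquad\text{for }(1-\varepsilon)d\le j\le d .$$
By \eqref{BK}, $\max_j|\lambda_j-\rho\mu_j|\le N^{2/3}$ with probability tending to one. Since $d\le\kappa^{-1}\log N$, for these $j$ and large $N$ we then have
$$\lambda_j-\rho\le N^{2/3}-N^{3/4}/d\le-N^{2/3}.$$
So $s_j\le-N^{1/6}$. A fixed proportion of the mass escapes to $-\infty$, and the convergence fails.
\end{proof}

\subsection{Eigenvalue distribution of $A_N$ in the case where $c/N\to\infty$}

In this regime we can treat more general band-limited kernels. Let $\psi$ be real, even and absolutely continuous on $[-\frac12,\frac12]$, and put
$$g(u)=\int_{-1/2}^{1/2}\psi(\xi)e^{2\pi i\xi u}\dif\xi,\qquad\beta=\psi(1/2).$$
The matrix $(g(x_i-x_j))$ is \eqref{sinc} when $\psi=1$. Integration by parts and the Riemann--Lebesgue lemma give
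\begin{equation}\label{gasym}
|g(u)|\le C_\psi/|u|,\qquad g(u)=\beta K_1(u)+o(1/|u|)\quad\text{as }|u|\to\infty .
\end{equation}

\begin{definition}
Attach independent uniform angles $\theta_y\in[0,2\pi)$ to the points $y\in\pp_1\cap[0,m)$. Let $B_m$ and $B_{m,\rho}$ be the matrices indexed by these points, with zero diagonal and off-diagonal entries
$$B_m(y,y')=\frac{\sin(\theta_y-\theta_{y'})}{\pi(y-y')},\qquad B_{m,\rho}(y,y')=\frac1\rho\, g\Big(\frac{y-y'}\rho\Big).$$
Define probability measures by $\sigma_m(\varphi)=m^{-1}\E\tr\varphi(B_m)$ and $\sigma_{m,\rho}(\varphi)=m^{-1}\E\tr\varphi(B_{m,\rho})$.
\end{definition}

\begin{theorem}\label{sparse}
The measures $\sigma_m$ converge weakly to a symmetric probability measure $\sigma$. It has a density bounded by $1$, and
\begin{equation}\label{tail}
\sigma((t,\infty))=\frac2{\pi^2t}+O(t^{-10/9})\qquad\text{as }t\to\infty .
\end{equation}
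If $N\to\infty$ and $c/N\to\infty$, the eigenvalues of \eqref{sinc} satisfy
$$\frac1N\sum_{j=1}^N\delta_{(\lambda_j-1)/\rho}\longrightarrow\sigma\quad\text{weakly in probability}.$$
More generally, for fixed $\psi$ as above, the spectral measure of $\rho^{-1}\big((g(x_i-x_j))_{i,j}-g(0)I\big)$ converges in the same sense to the image of $\sigma$ under $s\mapsto\beta s$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to blocks.} We claim that for every test function $\varphi$, all integers $n\ge m\ge2$ and all $\rho>0$,
\begin{equation}\label{blocks}
|\sigma_n(\varphi)-\sigma_m(\varphi)|+|\sigma_{n,\rho}(\varphi)-\sigma_{m,\rho}(\varphi)|\le C_{\varphi,\psi}\Big(\sqrt{\frac{\log m}m}+\frac mn\Big).
\end{equation}
By \eqref{gasym}, the entries of both matrices are at most $C_\psi/|y-y'|$ in modulus. Divide $[0,n)$ into blocks of length $m$. Discarding the incomplete block costs at most $m$ in the expected trace, by \eqref{minor}. Next, erase all entries that link different blocks. Those involving a point within distance $1$ of the end of a block form a matrix of expected rank at most $Cn/m$. A point at distance $u\ge1$ from the nearest end of its block contributes on average at most $C_\psi/u$ to the sum of squares of the others. So that sum has mean at most $C_\psi(n/m)\log m$. What remains is a direct sum of $\lfloor n/m\rfloor$ copies of $B_m$, or of $B_{m,\rho}$. Now \eqref{pert} and the Cauchy--Schwarz inequality give \eqref{blocks}.

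\emph{Step 2: the tail.} Let $t$ be large and $h=t^{-2/3}$. Join two points when their distance is at most $h$. Let $B'$ keep only the entries of $B_m$ between joined points. Then $\E\|B_m-B'\|_{HS}^2\le Cm/h$. The components with at least three points contain on average $O(mh^2)$ points and $O(mh^2)$ joined pairs. A component $\{y,y'\}$ has eigenvalues $\pm|B_m(y,y')|$.

Let $t/2\le s\le2t$. Every pair with $|B_m(y,y')|>s$ is joined. With $\theta$ a uniform angle, the expected number of such unordered pairs is
$$\E\int_0^{|\sin\theta|/(\pi s)}(m-u)\dif u=\frac{2m}{\pi^2s}+O(s^{-2}).$$
Therefore $\E\, n(B',s)=2m/(\pi^2s)+O(mt^{-4/3})$. Put $Z=t^{-16/9}\|B_m-B'\|_{HS}^2$. At most $Z$ eigenvalues of $B_m-B'$ exceed $t^{8/9}$ in modulus, so Weyl's inequalities give
$$n(B',t+t^{8/9})-Z\le n(B_m,t)\le n(B',t-t^{8/9})+Z .$$
Since $\E Z\le Cmt^{-10/9}$, the estimate \eqref{tail} holds for $\sigma_m$, uniformly in $m$.

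Changing the sign of all the angles shows that $\sigma_m$ is symmetric. So the family $(\sigma_m)$ is tight. By \eqref{blocks}, $\sigma_n(\varphi)$ converges for every test function. Hence $\sigma_m$ has a weak limit $\sigma$, which is symmetric and satisfies \eqref{tail}.

\emph{Step 3: convergence.} Fix $m$ and condition on the number of points. As $\rho\to0$, the pairs $(y,\pi y/\rho\bmod2\pi)$ converge jointly in law to the pairs $(y,\theta_y)$, by the Riemann--Lebesgue lemma. By \eqref{gasym}, $B_{m,\rho}$ then converges in law to $\beta B_m$. The traces of $\varphi$ are bounded by the number of points, so $\sigma_{m,\rho}(\varphi)\to\int\varphi(\beta s)\dif\sigma_m(s)$. Together with \eqref{blocks}, this gives
\begin{equation}\label{joint}
\sigma_{N,\rho}(\varphi)\to\int\varphi(\beta s)\dif\sigma(s)\qquad\text{whenever }N\to\infty\text{ and }\rho\to0 .
\end{equation}

The matrix in the statement is $B_{N,\rho}$ with the Poisson points replaced by the $N$ uniform points $\rho x_i\in[0,N)$. By \eqref{minor}, this replacement changes the expected trace of $\varphi$ by at most $\sqrt N$. Again by \eqref{minor}, moving one point changes the trace by at most $1$. Its variance is thus at most $N$, by the Efron--Stein inequality. This proves convergence in probability.

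\emph{Step 4: the density.} Take $g=K_1$, and let $\chi\ge0$ be Lipschitz with compact support. For small $\rho$, the function $\lambda\mapsto\chi((\lambda-1)/\rho)$ is a linear combination of test functions that vanish at $0$. The first two parts of Proposition~\ref{nu} give
$$\lim_{n\to\infty}\sigma_{n,\rho}(\chi)=\frac1\rho\int\chi\Big(\frac{\lambda-1}\rho\Big)\dif\nu_\rho(\lambda)\le(1+\rho)\int\frac{\chi(s)}{1+\rho s}\dif s .$$
Letting $\rho\to0$ and using \eqref{joint}, we obtain $\int\chi\dif\sigma\le\int\chi(s)\dif s$.
\end{proof}

\begin{remark}
The error term of Theorem~\ref{local} adapts to both limit scales. Let $h\le1$. For $\rho\ge1$, an interval of length $h\sqrt\rho$ starting at $\rho$ has $v=O(hd)$. For $\rho\le1$, an interval of length $h\rho$ starting at $1$ has $v=O(hN)$. In both cases the error in \eqref{law} is negligible compared with $h\min\{N,d\}$ as soon as this quantity is much larger than $L^6$.
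\end{remark}

\section{Conclusion}

For uniform points and $c\ge\pi/2$, the eigenvalues of the sinc kernel matrix above $1/(N+d)$ are counted by the deterministic measure $d\,\nu_\rho$, with the error \eqref{law}. When $c$ is comparable to $N$, there is no cluster at any positive value. When $N$ and $c/N$ tend to infinity, there is a cluster at one, with width $\rho$ and shape $\sigma$. When $\log N\ll c\ll N$, the matrix $A_N/\rho$ has a cluster of about $2c/\pi$ eigenvalues at one, with width $\rho^{-1/2}$ and shape $\gamma_T$. Neither shape has atoms, so the splitting into two values reported numerically in \cite{JS} does not occur in these limits.

Several questions remain. We have no closed formula for $\sigma$, and we do not expect the powers of $L$ in \eqref{law} to be optimal. We have not treated nonuniform sampling laws, nor identified what replaces $\gamma_T$ when $\log N$ is comparable to $c$.

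\end{document}
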